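\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}

\floatstyle{ruled}
\newfloat{procedure}{htb}{lop}
\floatname{procedure}{Procedure}
\renewcommand{\theprocedure}{P\arabic{procedure}}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{The Quantum Query Complexity of\\ Approximate DNF Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo algorithms estimate the weighted model count of a Disjunctive Normal Form (DNF) formula with $m$ clauses, to relative error $\eps$ and with failure probability $\delta$, using about $m\log(1/\delta)/\eps^2$ clause evaluations. For constant $\delta$, standard quantum techniques need about $\sqrt m/\eps$ queries.

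We show that, when a query returns one whole clause, the quantum query complexity is $\Theta\bigl(\min\{m,\sqrt{m\log(1/\delta)/\eps}\}\bigr)$ for all $m\ge2$, $\eps\le 1/4$ and $\delta\le 1/3$. The same bound holds for estimating the number of distinct elements in a list, which closes a gap left by Montanaro. These bounds do not count the computation between queries. For unweighted formulas of width at most $w$ on $n$ variables, with $\delta=1/3$ and quantum random-access memory, we also obtain running time $\sqrt{m/\eps}+2^{O(\log^2(1/\eps))}$, up to a factor polynomial in $w$ and $\log(mn/\eps)$.
\end{abstract}

\section{Introduction}

In \emph{DNF model counting} we are given a disjunction $\Phi$ of $m$ clauses over $n$ independent random variables, and we want the probability $\mu$ that $\Phi$ is true. The problem arises in probabilistic databases and in network reliability, and it is the standard example of estimating the size of a union of sets. Since exact counting is \#P-hard, one asks for an \emph{$(\eps,\delta)$ approximation}: an estimate $\hat\mu$ with
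\[
\Pr\bigl(|\hat\mu-\mu|\le\eps\mu\bigr)\ge 1-\delta .
\]

Karp and Luby \cite{KL} gave the first polynomial-time scheme. The algorithm of Karp, Luby and Madras \cite{KLM} uses $O(m\log(1/\delta)/\eps^2)$ clause evaluations. Later algorithms are based on hashing \cite{MSV} and on streaming \cite{pepin}. Burkhardt, Harris and Schmitt \cite{BHS} recently obtained large practical gains by letting all Monte Carlo trials scan the clauses in one fixed order. Bringmann et al.\ \cite{BLNRW} showed that $\Omega(m/\eps^2)$ classical queries are needed if the sets are available only through their sizes, random samples and membership tests.

We ask how much of the formula a quantum algorithm has to examine. A query returns one clause, and may be made in superposition. Classically $\Theta(m)$ queries are necessary and sufficient, since one unread clause can change $\mu$ by a constant factor.

Two quantum savings are available. Amplitude estimation \cite{BHMT} replaces $1/\eps^2$ trials by $1/\eps$ consecutive trials, each of which is a Grover search costing $\sqrt m$. Alternatively, $k$ trials that are known in advance can share their searches at a total cost of $\sqrt{mk}$, and we can take $k=1/\eps^2$. Each route gives $\sqrt m/\eps$. Montanaro \cite{Mon} took the second route for the number of distinct elements in a list, which is the unweighted case in which every clause fixes all the variables. For constant $\delta$ he proved the bounds $O(\sqrt m/\eps)$ and $\Omega(\min\{m,\sqrt{m/\eps}\})$. To our knowledge this gap has remained open.

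Our main contribution is an algorithm that obtains both savings together. It uses $O(\sqrt{m\log(1/\delta)/\eps})$ clause queries, for any weights and any clause widths (Theorem~\ref{upper}). For $m\ge 2$, $\eps\le1/4$ and $\delta\le1/3$, the smaller of this bound and $m$ is optimal up to a constant factor (Theorem~\ref{lower}). The gain comes from using each clause for many trials at once. With only size, sampling and membership queries to arbitrary sets, quantum algorithms need $\Omega(\sqrt m\log(1/\delta)/\eps)$ queries when $\eps\le 1/600$ (Proposition~\ref{pointwise}).

Table~1 summarizes the bounds. Its last row is a time bound (Theorem~\ref{time}), in which $p\in[1/m,1]$ is the overlap parameter of \cite{BHS}, $w$ is the maximum clause width, and $\Ot$ hides a factor polynomial in $w$ and $\log(mn/\eps)$. This time is $\Ot(\sqrt{m/\eps})$ when $p\ge 1/(m\eps^2)$. It is also $\Ot(\sqrt{m/\eps})$ for every $p$ when $\eps\ge 2^{-c\sqrt{\log m}}$, for a constant $c>0$.

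\begin{table}[ht]
\small\centering
\caption{Complexity of approximate counting. The last row assumes an unweighted formula and quantum random-access memory.}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\toprule
Setting & Bound\\
\midrule
Classical time, L-KLM \cite{BHS} & $O(mw\log(1/\delta)/\eps^2)$\\
Classical clause queries & $\Theta(m)$\\
Quantum queries, distinct elements, $\delta=\frac13$ \cite{Mon} & $O(\sqrt m/\eps)$\\
\midrule
Quantum clause queries & $\Theta\bigl(\min\{m,\sqrt{m\log(1/\delta)/\eps}\}\bigr)$\\
Quantum time, $\delta=\frac13$ & $\Ot\bigl(\sqrt{m/\eps}+\min\{\frac{1}{\sqrt{p\eps^3}},\,2^{O(\log^2(1/\eps))}\}\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have earlier sources. The common clause order of \cite{BHS} suggested letting one scan serve all trials, and we use the same kind of stopping rule for our first rough estimate. Our scan extends the search for several minima of D\"urr et al.\ \cite{DHHM}, using the small-error search of Buhrman et al.\ \cite{BCWZ} and a sampling argument in the style of Clarkson \cite{Cla}. The idea of running amplitude estimation on many registers in parallel appears in Braun et al.\ \cite{BDHK} and in Oshio, Wada and Yamamoto \cite{OWY}. We give a self-contained version that loses no logarithmic factor. For constant $\delta$ our lower bound was already known \cite{NW,Mon}; what we add to it is the dependence on $\delta$.

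\section{Preliminaries and notation}

A \emph{clause} is a non-contradictory conjunction of literals. A formula $\Phi$ is a list of clauses $C_1,\dots,C_m$, with repetitions allowed. An assignment is drawn from a known product distribution $\rho$, and $\mu$ is the probability that it satisfies some clause. The formula is \emph{unweighted} if $\rho$ is uniform. We write $\rho(C)$ for the probability that $C$ is satisfied, and $p=\mu/\sum_i\rho(C_i)$ when $\mu>0$. Logarithms are natural unless a base is shown.

A \emph{clause query} is the unitary $\ket i\ket z\mapsto\ket i\ket{z\oplus C_i}$, where clauses are encoded as bit strings. Query bounds are worst-case. Outside Section~\ref{impl}, all operations that do not depend on $\Phi$ are free.

We use two standard forms of Grover search. In both, some positions in $[m]=\{1,\dots,m\}$ are \emph{marked}, and a position can be checked with $O(1)$ queries.

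\begin{fact}[\cite{BBHT,BHMT}]\label{search}
For $1\le t\le m$ there are procedures $\textsc{Search}(t)$ and $\textsc{Exact}(t)$ that make $O(\sqrt{m/t})$ queries and output a position. If at least $t$ positions are marked, then $\textsc{Search}(t)$ outputs a marked position with probability at least $1/2$, and all marked positions are equally likely. If exactly $t$ positions are marked, then $\textsc{Exact}(t)$ always outputs a marked position.
\end{fact}

A \emph{test} is a Boolean function $T$ on clauses. Position $i$ \emph{hits} $T$ if $T(C_i)=1$, and $T$ \emph{is hit} if some position hits it. For example, each assignment $\nu$ defines the test ``$\nu$ satisfies $C$''. A \emph{trial} is a random seed $\omega$, drawn from a known distribution on a finite set, together with a test $T_\omega$. The trial \emph{succeeds} if $T_\omega$ is hit.

\section{Shared Clause Scanning}

Fix a sequence of tests $T_1,\dots,T_N$ and an integer $k\ge1$. For a set $P\subseteq[m]$, let $B(P)$ consist of the $k$ smallest indices of tests hit by positions in $P$, or of all such indices if there are fewer than $k$. Position $i$ is \emph{live for $P$} if $B(P\cup\{i\})\ne B(P)$. Once the clauses in $P$ have been read, we can check whether $i$ is live with $O(1)$ queries.

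Procedure~\ref{scan} reads clauses until no live position remains. Its cost does not depend on $N$.

\begin{procedure}
\caption{Shared scan}\label{scan}
\begin{algorithmic}[1]
\REQUIRE Tests $T_1,\dots,T_N$ and an integer $k\ge 1$.
\STATE \textbf{if} $k\ge m$ \textbf{then} read all clauses and return $B([m])$.
\STATE $P\gets\emptyset$
\FOR{$l=\lceil\log_2(m/k)\rceil,\dots,2,1$}
\STATE Mark the positions live for $P$, and make $32lk$ independent runs of $\textsc{Search}(2^{l-1}k)$.
\STATE Read all the output positions and add them to $P$.
\ENDFOR
\FOR{$t=k,\dots,2,1$}
\STATE Mark the positions live for $P$ and run $\textsc{Exact}(t)$. Read the output position and add it to $P$.
\ENDFOR
\RETURN $B(P)$.
\end{algorithmic}
\end{procedure}

\begin{lemma}\label{scan-lemma}
Procedure~\ref{scan} makes $O(\sqrt{mk})$ queries and returns $B([m])$ with probability at least $1-e^{-k}$.
\end{lemma}
\begin{proof}
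We may assume $k<m$. Up to a constant factor, the number of queries is at most
\[
\sum_{l\ge1} lk\sqrt{\frac{m}{2^{l}k}}+\sum_{t=1}^k\sqrt{\frac mt}=O(\sqrt{mk}).
\]

The set $B(P\cup P')$ consists of the $k$ smallest members of $B(P)\cup B(P')$. So the live set for $P$ depends only on $B(P)$, it is disjoint from $P$, and it can only shrink as $P$ grows. If it is empty, then adding the remaining positions one at a time shows that $B(P)=B([m])$.

Suppose that iteration $l$ of the first loop starts with a live set $\mathcal L$ of size at most $2^lk$, as the first iteration does. We bound the probability that it ends with more than $2^{l-1}k$ live positions. We may assume $|\mathcal L|>2^{l-1}k$. Let $S$ be the set of outputs of the $s=32lk$ runs. Each index in $B(P\cup S)$ needs only one position to hit it. Hence some $k$ of the runs have an output set $S'$ with $B(P\cup S')=B(P\cup S)$. The live set $\mathcal L'\subseteq\mathcal L$ for $P\cup S'$ is then the final live set, so it contains no output of any run.

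Now fix any $k$ runs and condition on their outputs, which determine $\mathcal L'$. If $|\mathcal L'|>2^{l-1}k\ge|\mathcal L|/2$, then by Fact~\ref{search} each other run lands in $\mathcal L'$ independently with probability at least $1/4$. A union bound shows that the iteration fails with probability at most
\[
\binom sk\Bigl(\frac34\Bigr)^{s-k}\le\Bigl(116\,l\,(3/4)^{32l}\Bigr)^k\le e^{-4lk}.
\]
These probabilities sum to at most $e^{-k}$.

If no iteration fails, the second loop starts with at most $k$ live positions. Suppose its iteration $t$ starts with at most $t$ of them. If there are exactly $t$, then $\textsc{Exact}(t)$ finds one and it ceases to be live. In either case at most $t-1$ remain. So none remains at the end.
\end{proof}

In particular, with $N=k$ the procedure determines the outcomes of $k$ trials using $O(\sqrt{mk})$ queries.

\section{Main Algorithm}

Algorithm~\ref{main} first finds $\mu$ up to a constant factor, from the number of random assignments needed to see $k$ models. It then builds a trial whose success probability $q$ determines $\mu$ and is bounded away from $0$ and $1$. It remains to estimate $q$ with additive error $O(\eps)$.

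\begin{algorithm}
\caption{Main Algorithm}\label{main}
\begin{algorithmic}[1]
\REQUIRE Clause queries to $\Phi$, and parameters $\eps,\delta$.
\STATE $k\gets\lceil 6\log(6/\delta)\rceil$ and $N\gets\lceil 2k/\beta\rceil$, where $\beta$ is the least positive probability of an assignment.
\STATE Draw independent assignments $\nu_1,\dots,\nu_N$ from $\rho$. Use \ref{scan} to find the first $k$ that satisfy $\Phi$. If it finds fewer than $k$, return $0$.
\STATE Let $\tau$ be the index of the $k$th one, and set $h\gets\lceil\tau/k\rceil$.
\STATE Define a trial: draw $h$ independent assignments from $\rho$, keep each independently with probability $1/2$, and let $T_\omega(C)=1$ if a kept assignment satisfies $C$.
\STATE Run \ref{est} on this trial with parameters $(\eps/500,\delta/2)$, obtaining $\hat q$.
\RETURN $\hat\mu=2\bigl(1-(1-\hat q)^{1/h}\bigr)$.
\end{algorithmic}
\end{algorithm}

Procedure~\ref{est} keeps an estimate $\hat q$ and halves its error bound at each stage. To compare $q$ with $\hat q$, extend the seed $\omega$ by two independent bits: a fair bit $c$, and a bit $b$ with mean $\hat q$. Define a sign $Z$ as follows. If $c=1$, then $Z=+1$ when the trial succeeds and $Z=-1$ when it fails. If $c=0$, then $Z=1-2b$. Thus
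\[
\E[Z]=\tfrac12(2q-1)+\tfrac12(1-2\hat q)=q-\hat q .
\]
We regard $Z$ as a diagonal operator on a \emph{seed register}, and define
\[
\ket\psi=\sum_{\omega,c,b}\sqrt{\Pr(\omega,c,b)}\,\ket{\omega,c,b},\qquad
R=2\ket\psi\bra\psi-I,\qquad G=\frac{I+\mathrm iZ}{\sqrt2}.
\]
Both $R$ and $G$ are unitary, and only $G$ depends on $\Phi$.

\begin{procedure}
\caption{Estimating a success probability}\label{est}
\begin{algorithmic}[1]
\REQUIRE A trial, and parameters $(\alpha,\delta)$.
\STATE $\hat q\gets 1/2$ and $J\gets\lceil\log_2(1/\alpha)\rceil$
\FOR{$j=0,1,\dots,J$}
\STATE $r\gets2^j$ and $\ell\gets\lceil 2048\log(6\cdot2^{J-j+1}/\delta)\rceil$
\STATE Prepare $\ell$ groups, each with $r$ seed registers in state $\ket\psi$ and one control qubit in state $(\ket0+\ket1)/\sqrt2$.
\STATE Apply $G$ to every seed register, then $R$ to every seed register, then $G$ again. Each gate is controlled by the qubit of its group.
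\STATE Measure the Pauli operator $Y$ on each control qubit. Let $\bar Y$ be the average of the $\ell$ outcomes.
\STATE $\hat q\gets\hat q+\bar Y/r$, rounded to the nearest multiple of $1/(32r)$ and clipped to $[0,1]$.
\ENDFOR
\RETURN $\hat q$.
\end{algorithmic}
\end{procedure}

Each stage contains only two layers of $G$ gates. We implement an entire layer with a shared scan and its inverse, as described in Lemma~\ref{layer}.

\section{Analysis of the Algorithm}

The first lemma shows that a group of $r$ registers multiplies a small bias by $r$. A majority vote of $r$ classical trials would multiply it by only about $\sqrt r$.

\begin{lemma}\label{bias}
Let $u=q-\hat q$. If the gates are exact, then the outcome $Y\in\{\pm1\}$ of each group satisfies $|\E[Y]-ru|\le r(r-1)u^2$.
\end{lemma}
\begin{proof}
We have $\bra\psi G\ket\psi=(1+\mathrm iu)/\sqrt2$ and $G^2=\mathrm iZ$. Therefore
\[
z:=\bra\psi GRG\ket\psi=2\bra\psi G\ket\psi^2-\bra\psi G^2\ket\psi=(1+\mathrm iu)^2-\mathrm iu=1-u^2+\mathrm iu .
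\]
Just before the measurement, a group is in the state
\[
\tfrac1{\sqrt2}\Bigl(\ket0\ket\psi^{\otimes r}+\ket1(GRG\ket\psi)^{\otimes r}\Bigr),
\]
so $\E[Y]=\operatorname{Im}(z^r)$. Since $|z|\le1$, we have $|z^a-1|\le a|z-1|$ for each integer $a\ge0$. Also $|z-1|^2=u^2+u^4\le2u^2$. Hence
\[
|z^r-1-r(z-1)|=\Bigl|(z-1)\sum_{a=0}^{r-1}(z^a-1)\Bigr|\le\binom r2|z-1|^2\le r(r-1)u^2 .
\]
Taking imaginary parts gives the claim.
\end{proof}

\begin{lemma}\label{layer}
A layer of controlled $G$ gates on $K$ seed registers can be implemented with $O(\sqrt{mK})$ queries. On any state of the registers and controls, with fresh workspace, the result is within Euclidean distance $2e^{-K/2}$ of the exact one.
\end{lemma}
\begin{proof}
Consider \ref{scan} with $N=k=K$, applied to the tests named by the $K$ seeds. By deferring its measurements we obtain a unitary $U$ that is controlled by the seed registers. Apply $U$, apply the phases dictated by the reported outcomes and the control qubits, and apply $U^{-1}$.

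Fix a basis state of the registers and controls. By Lemma~\ref{scan-lemma}, the component in which $U$ reports incorrectly has norm at most $e^{-K/2}$. The other component receives the correct phase, so the error has norm at most $2e^{-K/2}$. The whole operation preserves the basis state of the registers and controls. The errors for different basis states are therefore orthogonal, and the bound extends to superpositions.
\end{proof}

\begin{proposition}\label{est-prop}
Let $\alpha,\delta\in(0,1/2]$. For any trial with success probability $q$, Procedure~\ref{est} makes $O(\sqrt{m\log(1/\delta)/\alpha})$ queries, and $|\hat q-q|\le\alpha$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Condition on the value of $\hat q$ at the start of stage $j$. Call the stage \emph{good} if $\bar Y$ is within $1/32$ of the mean $\E[Y]$ in Lemma~\ref{bias}. With exact gates the $\ell$ outcomes are independent. By Hoeffding's inequality, and Lemma~\ref{layer} with $K=r\ell$, the stage fails to be good with probability at most
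\[
2e^{-\ell/2048}+4e^{-r\ell/2}\le\delta\,2^{-(J-j+1)} .
\]
So all stages are good with probability at least $1-\delta$.

In that case we claim that stage $j$ ends with $|\hat q-q|\le1/(16r)$, where $r=2^j$. By Lemma~\ref{bias}, the error after rounding is at most
\[
(r-1)u^2+\frac1{32r}+\frac1{64r},
\]
and clipping cannot increase it. The first term vanishes when $j=0$. When $j\ge1$, induction gives $|u|\le1/(8r)$, so the first term is at most $1/(64r)$. This proves the claim, and the final error is at most $\alpha$.

Writing $a=J-j$, the number of queries is at most a constant times
\[
\sqrt{m2^J}\,\sum_{a\ge0}2^{-a/2}\sqrt{\log(1/\delta)+a+1}=O\bigl(\sqrt{m\log(1/\delta)/\alpha}\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
Let $\eps\in(0,1/4]$ and $\delta\in(0,1/3]$. For any known weights $\rho$ and any DNF formula with $m$ clauses, the Main Algorithm gives an $(\eps,\delta)$ approximation for $\mu$ using
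\[
O\Biggl(\sqrt{\frac{m\log(1/\delta)}{\eps}}\Biggr)
\]
clause queries.
\end{theorem}
\begin{proof}
The query bound follows from Lemma~\ref{scan-lemma} and Proposition~\ref{est-prop}. If $\mu=0$, then no test in Line 2 is hit and the output is $0$. So suppose $\mu\ge\beta$.

Each $\nu_j$ satisfies $\Phi$ independently with probability $\mu$. By Chernoff bounds, the first $\lfloor k/(2\mu)\rfloor$ assignments contain at least $k$ models with probability at most $e^{-k/6}$. The first $\lceil2k/\mu\rceil\le N$ assignments contain fewer than $k$ models with probability at most $e^{-k/4}$. The scan errs with probability at most $e^{-k}$. These three bounds sum to at most $\delta/2$. Outside these events $k/(2\mu)<\tau\le3k/\mu$, and hence
\[
1/2\le h\mu\le4 .
\]

The trial in Line 4 has $1-q=(1-\mu/2)^h\ge e^{-h\mu}\ge e^{-4}$. Let $\varphi(y)=2(1-(1-y)^{1/h})$, so that $\varphi(q)=\mu$ and $\varphi(\hat q)=\hat\mu$. With probability at least $1-\delta/2$ we have $|\hat q-q|\le\eps/500$. Every $y$ between $q$ and $\hat q$ then has $1-y\ge1/100$, so
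\[
0\le\varphi'(y)\le\frac2{h(1-y)}\le\frac{200}h\le400\mu .
\]
It follows that $|\hat\mu-\mu|\le\eps\mu$.
\end{proof}

The proof never uses the form of the clauses or the independence of the variables. It applies to the union of any $m$ events in a known finite probability space, provided that a query identifies a whole event. Single points give the number of distinct elements in a list. Boxes with corners on a finite grid give Klee's measure problem in any dimension.

Reading the whole formula takes $m$ queries. One of these two algorithms is always optimal.

\begin{theorem}\label{lower}
Let $m\ge2$, $\eps\in(0,1/4]$ and $\delta\in(0,1/3]$. Any quantum algorithm giving an $(\eps,\delta)$ approximation for $\mu$ needs
\[
\Omega\bigl(\min\{m,\sqrt{m\log(1/\delta)/\eps}\}\bigr)
\]
clause queries. This holds for unweighted formulas on $\lceil\log_2m\rceil$ variables in which every clause fixes all the variables, and hence for the number of distinct elements.
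\end{theorem}

The next statement is a quantum counterpart of the lower bound in \cite{BLNRW}. Say that an algorithm has \emph{pointwise access} to finite sets $E_1,\dots,E_m$ if it can ask, in superposition, for $|E_i|$, for the $a$th element of $E_i$, and whether a given point lies in $E_i$. The second kind of query provides uniform samples.

\begin{proposition}\label{pointwise}
Let $m\ge2$, $\eps\in(0,1/600]$ and $\delta\in(0,1/3]$. With pointwise access, an $(\eps,\delta)$ approximation for $|\bigcup_iE_i|$ needs $\Omega(\sqrt m\log(1/\delta)/\eps)$ quantum queries in the worst case.
\end{proposition}

Both lower bounds are proved in the Appendix.

\section{Data structures and implementation notes}\label{impl}

The Main Algorithm can be slow between queries. A seed holds about $1/\mu$ assignments, and each queried clause is compared with every trial. We now address both costs for unweighted formulas.

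In this section, time counts elementary gates, clause queries, and quantum random-access gates, which read or write a memory cell addressed in superposition. The notation $\Ot$ hides a factor polynomial in $w$ and $\log(mn/\eps)$.

\begin{theorem}\label{time}
Let $\Phi$ be an unweighted formula whose clauses have at most $w$ literals, and let $\eps\in(0,1/4]$. There is a quantum algorithm with random-access gates that, with probability at least $2/3$, returns $\hat\mu$ with $|\hat\mu-\mu|\le\eps\mu$ within time
\[
\Ot\Biggl(\sqrt{\frac m\eps}+\min\Bigl\{\frac1{\sqrt{p\eps^3}},\ 2^{O(\log^2(1/\eps))}\Bigr\}\Biggr).
\]
The algorithm does not need to know $p$.
\end{theorem}

The rest of this section proves the theorem. The first two steps adapt known classical tools: affine hashing of clauses \cite{MSV}, and counting occupied buckets \cite{KNW}.

\paragraph{An implicit sample.}
For an integer $d\ge0$, give each variable $v$ a uniform vector $a_v\in\mathbb F_2^{d+1}$. For $y\in\mathbb F_2^d$, let $\nu_y$ be the assignment $v\mapsto\langle a_v,(y,1)\rangle$. Define
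\[
A_i=\{y:\nu_y\text{ satisfies }C_i\},\qquad F=\Bigl|\bigcup_iA_i\Bigr|,\qquad\sigma=\sum_i|A_i| .
\]
Each $A_i$ is empty or an affine subspace.

Bazzi's theorem \cite{Baz} states that replacing uniform bits by $O(\log^2(m/\eta))$-wise independent bits changes the acceptance probability of an $m$-clause DNF by at most $\eta$. We set $\eta=10^{-6}\eps^24^{-w}$. We make the vectors $a_v$ $\kappa$-wise independent, where $\kappa\ge w$ is large enough to apply this theorem to $2m$ clauses. Then $\kappa=\Ot(1)$. We will always have $d=O(w+\log(1/\eps))$, so each $a_v$ can be computed on demand in time $\Ot(1)$. By Gaussian elimination, the same time suffices to find the size of $A_i$, a canonical description of it, or its $j$th element.

For $y\ne y'$, the bits of $(\nu_y,\nu_{y'})$ are $\kappa$-wise independent. Apply Bazzi's theorem to $\Phi(\nu_y)$ and to $\Phi(\nu_y)\vee\Phi(\nu_{y'})$. One assignment is a model with probability $\mu\pm\eta$, and both are models with probability $\mu^2\pm3\eta$. Since $\mu\ge2^{-w}$, expanding the square gives
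\begin{equation}\label{moments}
\E\Bigl[\Bigl(\frac F{2^d\mu}-1\Bigr)^2\Bigr]\le\frac1{2^d\mu}+\frac{6\eta}{\mu^2}\le\frac1{2^d\mu}+10^{-5}\eps^2 .
\end{equation}
We also have $\E[F]\le2^{d+1}\mu$ and $\E[\sigma]=2^d\mu/p$.

To choose $d$, draw a sample for each $d=0,\dots,w+10$. Use Grover search to find the least value $d_0$ for which some $A_i$ is non-empty. This takes time $\Ot(\sqrt m)$. Apply Markov's inequality to all $d$ with $2^d\mu<10^{-3}$, and apply (\ref{moments}) to the least $d$ with $2^d\mu\ge1000$. This shows that $10^{-3}\le2^{d_0}\mu\le2000$ with probability at least $0.99$.

Let $M$ be the least power of two above $c/\eps^2$, for a sufficiently large constant $c$. Draw a fresh sample with $2^d=2^{d_0-12}M$, so that $10^{-7}M\le2^d\mu\le M/2$. By (\ref{moments}) and Markov's inequality, with probability at least $0.98$,
\begin{equation}\label{sample}
|F-2^d\mu|\le\tfrac\eps2\,2^d\mu,\qquad \Omega(M)\le F\le M,\qquad\sigma=O\bigl(1/(p\eps^2)\bigr).
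\end{equation}
We fix this sample. It suffices to estimate $F$ to relative error $\eps/4$.

\paragraph{Short seeds.}
Choose a $\kappa'$-wise independent map $g:\mathbb F_2^d\to[M]$, where $\kappa'=O(\log M)$ satisfies $2^{\kappa'}/\kappa'!\le1/M$. We call the elements of $[M]$ \emph{buckets}. Let $q$ be the fraction of buckets that lie in $g(\bigcup_iA_i)$.

For $j\in\{1,2\}$, consider the probability that $j$ given buckets are all empty. The inclusion--exclusion sums of orders $\kappa'-1$ and $\kappa'$ bracket this probability, and they are the same as for a fully random map. They differ by $\binom F{\kappa'}(j/M)^{\kappa'}\le1/M$. So the probability is $(1-j/M)^F\pm1/M$. Put $\pi=(1-1/M)^F\ge1/4$. Since $(1-2/M)^F\le\pi^2$, we get $\E[(1-q-\pi)^2]\le4/M$. Hence $|1-q-\pi|\le20/\sqrt M$ with probability at least $0.99$. We fix such a map $g$.

Now $F=\log\pi/\log(1-1/M)$. An estimate of $q$ with small additive error $\alpha$ thus gives $F$ with additive error $O(\alpha M+\sqrt M)$. By (\ref{sample}), this is at most $\eps F/4$ when $c$ is large and $\alpha$ is a small constant multiple of $\eps$.

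We estimate $q$ by \ref{est} with parameters $(\alpha,0.01)$. The seed $\omega$ is a uniform bucket, and position $i$ hits its test if $\omega\in g(A_i)$. As $\hat q$ is always dyadic, preparing $\ket\psi$ and applying $R$ take time $\Ot(1)$ per register.

\paragraph{A faster scan.}
We replace \ref{scan} by a routine that evaluates $K$ trials in time $\Ot(K+\sqrt{(m+\sigma)K})$.

Let \emph{class} $l$ consist of the positions with $|A_i|=2^l$, and let $m_l$ be its size. Before running \ref{est}, we estimate every $m_l$ within a factor of two by quantum counting \cite{BHMT}, in time $\Ot(\sqrt m)$. This also estimates $\sigma=\sum_lm_l2^l$.

The routine sorts a copy of the $K$ given buckets and attaches a flag to each distinct one. A point $y$ is \emph{new} if $g(y)$ is on the list and is not flagged. A position $i$ is \emph{live} if $A_i$ contains a new point. We treat the non-empty classes in turn.

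For class $l$, use \textsc{Search} to find a position $i$ in the class, and then use \textsc{Search} to find a new point of $A_i$. This costs $\Ot(\sqrt{m/m_l}+2^{l/2})$. If $t\ge1$ positions of the class are live, it finds a new point with probability at least $t/(4m_l)$, and success can be checked exactly. Amplitude amplification \cite{BHMT} therefore finds a live position, without knowing $t$, in time
\[
\Ot\Bigl(\sqrt{m_l/t}\,\bigl(\sqrt{m/m_l}+2^{l/2}\bigr)\Bigr)\le\Ot\bigl(\sqrt{(m+\sigma)/t}\bigr).
\]
We then repeatedly find a new point of this $A_i$ and flag its bucket, until no new point is left. The number of new points strictly decreases, so setting $f_i\ge1$ flags costs $\Ot(\sum_{j\le f_i}\sqrt{|A_i|/j})=\Ot(\sqrt{|A_i|f_i})$. We continue until the class has no live position. A search with no solution is stopped after the time allowed for one solution.

Within a class, $t$ strictly decreases and there are at most $K$ successful iterations. So finding the live positions costs $\Ot(\sqrt{(m+\sigma)K})$ in total. No position is found twice and $\sum_if_i\le K$, so by the Cauchy--Schwarz inequality the flags cost $\Ot(\sqrt{\sigma K})$. At the end, exactly the successful trials are flagged.

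Logarithmic repetition makes the routine correct and within its time bound except with probability $\eps^2/10^8$, and we cut it off at that bound. The proof of Lemma~\ref{layer} then gives error at most $\eps/5000$ per layer. Its inverse step also erases the sorted list and the flags. There are $O(\log(1/\eps))$ layers, each with $K=\Ot(1/\eps)$, so their total error is at most $0.01$ after adjusting constants. The whole algorithm takes time
\begin{equation}\label{total}
\Ot\bigl(1/\eps+\sqrt{(m+\sigma)/\eps}\bigr).
\end{equation}
With (\ref{sample}), this gives the first bound in the minimum.

\paragraph{Large overlap.}
For the second bound we reduce $\sigma$ before estimating the class sizes. Read $M^2$ independent uniformly random clauses, and let $W$ be the union of their sets $A_i$. Then $|W|\le F\le M$. Every affine subspace contained in $W$ is the affine span of at most $1+\log_2M$ points of $W$. So we can list all these subspaces, in canonical form, in a sorted table in time $\Ot(2^{O(\log^2M)})$.

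From now on we treat $A_i$ as empty if it appears in the table, and each scan begins by flagging its buckets that lie in $g(W)$. The outcome of every trial is unchanged.

Among any $M^2+1$ sets $A_i$, at most $F$ contain a point that lies in none of the others. By symmetry, a further random set $A_i$ fails to lie inside $W$ with probability at most $F/(M^2+1)$. The new value of $\sigma$ thus has expectation at most $mF^2/(M^2+1)\le m$. With probability at least $0.99$ it is $O(m)$, and (\ref{total}) gives the second bound.

To obtain the minimum, first estimate the original $\sigma$, and build the table only if its cost is below the estimate of $\sqrt{\sigma/\eps}$. All the failure probabilities sum to less than $1/3$. This proves Theorem~\ref{time}.\qed

\section{Discussion}

Theorems~\ref{upper} and~\ref{lower} determine the number of clause queries up to a constant factor. The square-root dependence on $1/\eps$ is consistent with the $\Omega(\min\{m,1/\eps\})$ bound for estimating a mean \cite{NW}. Our algorithm still evaluates about $1/\eps$ trials, but their searches are shared.

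Less is settled about time. For unweighted formulas of polylogarithmic width on polynomially many variables, Theorem~\ref{time} is optimal up to polylogarithmic factors when $\eps\ge2^{-c\sqrt{\log m}}$. We do not know whether its additive term can be reduced to $1/\eps$, and we prove no comparable time bound for general weights. The algorithm also keeps about $1/\eps$ seed registers coherent at once. It would be interesting to know whether this much memory is needed to reach the optimal number of queries.

\appendix
\section{Proofs of Theorem~\ref{lower} and Proposition~\ref{pointwise}}

Both results reduce to counting the ones in a sparse matrix. The first part of the next proof follows the recording method of Zhandry \cite{Zha}, in the form used by Hamoudi and Magniez \cite{HM}. Put $\Delta_0=\lfloor\log_6(1/(3\delta))\rfloor$, and note that $\Delta_0+1=\Theta(\log(1/\delta))$ for $\delta\le1/3$.

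\begin{lemma}\label{matrix}
Let $\eps\le1/600$ and $\delta\le1/3$. Let $d$ be an integer with $6\le d\le(\Delta_0+1)/(100\eps)$, and let $t=20d$. Suppose a quantum algorithm queries the entries of a $t\times M$ Boolean matrix $X$ with at most one $1$ in each row. Suppose that, for every such $X$, it finds the number $|X|$ of ones within additive error $2\eps t$ with probability at least $1-\delta$. Then it makes more than $d\sqrt M/35$ queries.
\end{lemma}
\begin{proof}
Suppose it makes $Q\le d\sqrt M/35$ queries. Choose the rows independently. Each row is zero with probability $1/2$, and otherwise has its $1$ in a uniform column. Round the output to the nearest integer $\hat x$, and let $\xi=\hat x-|X|$. Put $\Delta=\min\{\Delta_0,d\}$. Since $2\eps t=40\eps d<\Delta+1/2$, we have $\Pr(|\xi|\le\Delta)\ge1-\delta$. We first show that
\begin{equation}\label{char}
\bigl|\E[e^{\mathrm i\theta\xi}]\bigr|\le3\cdot9^{-d}\qquad\text{whenever }\cos\theta\le0 .
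\end{equation}

Store each row in a register with basis $\ket0,\dots,\ket M$, which records the column of its $1$, or $0$ for a zero row. The random input corresponds to starting each register in
\[
\ket\phi=\frac1{\sqrt2}\ket0+\frac1{\sqrt{2M}}\sum_{j=1}^M\ket j .
\]
For $S\subseteq[t]$, let $\Pi_S$ project the rows outside $S$ onto $\ket\phi$, and the rows in $S$ onto its orthogonal complement. Write $\Pi_{\ge s}=\sum_{|S|\ge s}\Pi_S$ and $\Pi_{<s}=I-\Pi_{\ge s}$. Let $\ket{\Psi_a}$ be the joint state of the algorithm and the input after $a$ queries.

A query $\mathcal O$ is block diagonal in the entry that it addresses. For an entry in column $j$, it acts as $I+(U-I)\otimes\ket j\bra j$, where $U$ flips the answer bit and $\ket j\bra j$ acts on the addressed row. It therefore changes $|S|$ by at most one. The part that increases $|S|$ has norm at most $2|\langle j|\phi\rangle|=\sqrt{2/M}$. The other operations commute with every $\Pi_S$. Hence, for $s\ge1$,
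\[
\|\Pi_{\ge s}\Psi_{a+1}\|\le\|\Pi_{\ge s}\Psi_a\|+\sqrt{2/M}\,\|\Pi_{\ge s-1}\Psi_a\| .
\]
By induction, the final state $\Psi$ satisfies
\[
\|\Pi_{\ge d}\Psi\|\le\binom Qd\Bigl(\frac2M\Bigr)^{d/2}\le\Bigl(\frac{e\sqrt2}{35}\Bigr)^d\le9^{-d}.
\]

Let $D$ be the operator on one row that fixes $\ket0$ and multiplies the other basis states by $e^{-\mathrm i\theta}$. Then
\[
\E[e^{\mathrm i\theta\xi}]=\bra\Psi\, e^{\mathrm i\theta\hat x}\otimes D^{\otimes t}\ket\Psi .
\]
If $\cos\theta\le0$, then $|\bra\phi D\ket\phi|=|\cos(\theta/2)|\le2^{-1/2}$. When $|S|,|S'|<d$, at least $18d$ rows lie outside $S\cup S'$, so $\|\Pi_SD^{\otimes t}\Pi_{S'}\|\le2^{-9d}$. There are at most $(20e)^d$ sets of size below $d$. Consequently
\[
\|\Pi_{<d}D^{\otimes t}\Pi_{<d}\|\le(20e)^d\,2^{-9d}\le9^{-d}.
\]
The terms involving $\Pi_{\ge d}\Psi$ contribute at most $2\cdot9^{-d}$. This proves (\ref{char}).

Now define a real polynomial $f$ of degree at most $\Delta$ by
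\[
f(\cos\theta)=\E\bigl[\cos(\theta\xi)\,\mathbf 1\{|\xi|\le\Delta\}\bigr].
\]
Then $f(1)\ge2/3$, while (\ref{char}) gives $|f|\le\delta+3\cdot9^{-d}$ on $[-1,0]$. The affine map taking $[-1,0]$ to $[-1,1]$ sends $1$ to $3$. By the extremal property of Chebyshev polynomials, $|f(1)|\le(3+\sqrt8)^\Delta\max_{[-1,0]}|f|$. Thus
\[
\frac23\le6^\Delta\delta+3\cdot6^\Delta9^{-d}\le\frac13+3\Bigl(\frac23\Bigr)^6<\frac23,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Identify each symbol in $\{0,\dots,m-1\}$ with the clause that fixes the variables to its binary expansion. The number of models is then the number of distinct symbols in the list.

First suppose $\eps\le1/600$ and $m\ge240$. Set
\[
d=\Bigl\lfloor\min\Bigl\{\frac{\Delta_0+1}{100\eps},\frac m{40}\Bigr\}\Bigr\rfloor\ge6,\qquad t=20d,\qquad M=\lfloor m/t\rfloor\ge2 .
\]
Given $X$ as in Lemma~\ref{matrix}, list the symbol $a\cdot X_{a,j}$ for each $(a,j)\in[t]\times[M]$, and pad the list with zeros to length $m$. A clause query costs two queries to $X$. The list has $1+|X|\le2t$ distinct symbols, so an $(\eps,\delta)$ approximation gives $|X|$ within $2\eps t$. The lemma gives the lower bound $\Omega(d\sqrt M)=\Omega(\sqrt{md})$, as required.

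In the remaining cases, the claimed bound is $O(\min\{m,\sqrt{m\log(1/\delta)}\})$. List $m-1$ input bits followed by a zero. This list has one or two distinct symbols according to the OR of the bits, and relative error $1/4$ distinguishes the two cases. Computing this OR with error $\delta$ needs $\Omega(\min\{m,\sqrt{m\log(1/\delta)}\})$ queries \cite{BCWZ}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pointwise}]
Take $d=\lfloor(\Delta_0+1)/(100\eps)\rfloor$, $t=20d$ and $M=m$. Given $X$, let $E_i=\{(a,X_{a,i}):a\in[t]\}$, listed in order of $a$. Every set has size $t$, and each pointwise query costs $O(1)$ queries to $X$. Every row contains a zero, so the union has size $t+|X|\le2t$. Lemma~\ref{matrix} gives the bound $\Omega(d\sqrt m)$.
\end{proof}

\end{document}
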